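\documentclass[letterpaper,onecolumn,prl]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A direct proof of the Tempotron capacity formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Tempotron labels a pattern of spikes according to whether its potential
ever exceeds a threshold. Rubin, Monasson and Sompolinsky predicted that it
stores $\ln\ln K/(2\ln2)$ random patterns per synapse, where $K\gg1$ is the
pattern duration in units of the neuronal time scale. We prove this formula,
with an error $O(\ln\ln\ln K)$, in continuous time, for stationary Poisson
inputs and unrestricted weights and threshold. The upper bound is a union
bound over a single net. The lower bound is Chebyshev's inequality for a
signed count of solutions. Neither uses replicas or any information about
clusters of solutions.
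\end{abstract}

\maketitle

A basic measure of the power of a model neuron is the number of random
associations it can store. For the Perceptron, whose inputs are static
vectors, the answer is two per synapse \cite{cover,gardner}. A neuron that
receives spike trains has an additional freedom, since it may respond at any
moment of the stimulus. The Tempotron of G\"utig and Sompolinsky \cite{gs}
isolates this freedom. It has $N$ afferents with real weights $\omega_i$, and
its potential is
\begin{equation}
U(t)=\sum_{i=1}^N\omega_i\sum_{t_i<t}u(t-t_i),\qquad
u(t)=u_0\big(e^{-t/\tau_m}-e^{-t/\tau_s}\big),
\label{eq:model}
\end{equation}
where $t_i$ runs over the spikes of afferent $i$, $\tau_m>\tau_s$, and $u=0$
at negative times. The output is $+1$ if $U$ exceeds a threshold $\theta$
somewhere in $[0,T]$, and $-1$ otherwise.

This Letter concerns the task analyzed by Rubin, Monasson and Sompolinsky
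\cite{rms}. There are $P=\lfloor\alpha N\rfloor$ independent patterns, with
independent uniform labels $y^\mu=\pm1$. In each pattern the afferents fire
as independent Poisson processes of rate $1/T$. A solution is a pair
$(\omega,\theta)$ that reproduces every label. The theory of \cite{rms}
treats $U$ as a stationary process, and accordingly we let the spike trains
run on $(-\infty,T]$; trains that start at time $0$ are discussed at the end.
That work obtained the capacity by estimating the volume of a cluster of
solutions, assumed to be compact in shape, and supported the result by a
replica calculation in discrete time. Baldassi, Braunstein and Zecchina
\cite{bbz} later found, by replica and cavity methods, that binary synapses
store one pattern each in the discrete model. We know of no earlier rigorous
derivation of the capacity.

Let $\alpha_c^-$ be the supremum of the $\alpha$ for which the probability
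that a solution exists tends to $1$ as $N\to\infty$, and $\alpha_c^+$ the
infimum of those for which it tends to $0$. Fix the ratio $\tau_m/\tau_s$ and
put $K=T/\sqrt{\tau_s\tau_m}$. Our result is the following.
\emph{The capacities $\alpha_c^\pm$ are finite for every $K$, and as
$K\to\infty$,}
\begin{equation}
\alpha_c^\pm=\frac{\ln\ln K}{2\ln2}+O(\ln\ln\ln K).
\label{eq:main}
\end{equation}
Throughout, $\Lambda=\ln(K+3)$, and $C$ denotes positive constants that
depend only on $\tau_m/\tau_s$. The result follows from two explicit
statements, each valid with probability tending to $1$. For every $K$, there
is no solution if
\begin{equation}
\alpha\ge2\quad\text{and}\quad 2^\alpha>C\alpha^3\sqrt\Lambda .
\label{eq:upper}
\end{equation}
For large $K$, there is a solution if
\begin{equation}
\alpha<\log_2L-3,\qquad
L=\Big\lfloor\tfrac1{16}\sqrt{\Lambda/\ln\Lambda}\Big\rfloor .
\label{eq:lower}
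\end{equation}

The guiding idea, which we owe to \cite{rms}, is that the neuron resolves its
normalized weight vector to a precision of about $\Lambda^{-1/2}$. We apply
it to sets of weights chosen before the patterns are drawn, so that the shape
of the solution space never has to be determined. For \eqref{eq:upper} we cut
weight space into cells of roughly this size. The maximal potential is convex
in the weights, so a cell is controlled by its center and its vertices. For
\eqref{eq:lower} we allow $L$ values per synapse and compute the second
moment of a reweighted count of solutions. Reweighting to cancel correlations
of degree one is due to Achlioptas and Peres \cite{ap}, and has been used for
Perceptrons \cite{mzz,lsz}. The version closest to ours is the least-squares
construction of Wei and Ermon \cite{we}. We cancel degree two as well, which
makes the variance tend to zero. Besides textbook probability we use two
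classical results on Gaussian extremes and the hypercontractive inequality,
each stated where it is needed.

We begin with the potential of a single neuron. Choose units in which
$\tau_s\tau_m=1$ and $\int u^2=1$, so that $T=K$. Maxima of functions of
time, and the supremum norm $\|\cdot\|$, refer to $[0,K]$. For vectors,
$|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the largest modulus of
an entry. After a shift and rescaling of the threshold we may replace
\eqref{eq:model} by
\[
U_\omega=\sum_i\omega_iX_i,\qquad
X_i(t)=\sqrt K\Big(\sum_{t_i}u(t-t_i)-\E\sum_{t_i}u(t-t_i)\Big).
\]
The $X_i$ are independent and centered, with covariance
\[
c(t)=\int u(s)u(s+t)\,ds
=\frac{\tau_me^{-|t|/\tau_m}-\tau_se^{-|t|/\tau_s}}{\tau_m-\tau_s}.
\]
Note that $0<c(t)<1$ for $t\neq0$, and $c(t)=1-t^2/2+o(t^2)$ near $0$.

Let $G,G'$ be independent centered stationary Gaussian processes with
covariance $c$. Suppose that $N\to\infty$ at fixed $K$, with $|v|=1$,
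$z\perp v$, $|z|\to d$ and $|v|_\infty+|z|_\infty\to0$. Then
\begin{equation}
(U_v,U_z)\to(G,dG')\quad\text{in law, for the norm }\|\cdot\|.
\label{eq:clt}
\end{equation}
Indeed, Lindeberg's theorem gives the finite-dimensional limits, and the
boundedness of $\E\int_0^K(U^2+\dot U^2)\,dt$ for $U=U_v,U_z$ gives
tightness. Also, Campbell's formula for Poisson sums and the inequality
$e^x-1-x\le x^2e^{|x|}$ bound each exponential moment of $U_v(t)$ and
$\dot U_v(t)$, uniformly in $N$, $t$ and $|v|\le1$. Since
$\|U\|\le K^{-1}\int_0^K(|U|+K|\dot U|)\,dt$, Jensen's inequality yields
\begin{equation}
\sup_N\ \sup_{|v|\le1}\E\,e^{\lambda\|U_v\|}<\infty
\qquad\text{for all }\lambda,K>0.
\label{eq:ui}
\end{equation}
Finally, Fernique's theorem on each unit interval gives
$\E e^{\|G\|^2/C}\le C(K+1)$, and the same holds for the continuous
stationary Gaussian process $\dot G$. By Jensen's inequality again,
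\begin{equation}
\E\,e^{\|G\|/\sqrt\Lambda}\le C,\qquad
\E\|G\|+\E\|\dot G\|\le C\sqrt\Lambda .
\label{eq:sup}
\end{equation}

Three properties of the Gaussian maximum determine the resolution of the
neuron. First, the maximum is seldom very close to a given level.
\emph{For every continuous function $b$ and every $\kappa>0$,}
\begin{equation}
\Pr\big(|\max(b+G)|\le\kappa\big)\le2\kappa\,\E\|G\|\le C\kappa\sqrt\Lambda .
\label{eq:anti}
\end{equation}
This is a form of Nazarov's inequality \cite{nazarov,cmu}, and we give a
short version of his argument. Take finitely many distinct times, and write
$G_j,b_j,c_{jk}$ for the corresponding values and correlations. Put
$s_j=x-b_j$. The density of $\max_j(b_j+G_j)$ at $x$ is
$\sum_j\varphi(s_j)\Pr(E_j)$, where $\varphi$ is the standard normal density
and
\[
E_j=\{G_k-s_k\le c_{jk}(G_j-s_j)\text{ for all }k\ne j\}.
\]
The event $E_j$ is independent of $G_j$, and
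$\varphi(s_j)=\E[G_j;\,G_j>s_j]$. The density therefore equals
$\sum_j\E[G_j;\,E_j\cap\{G_j>s_j\}]$. These events are disjoint, because on
the $j$th one the index $j$ is the unique maximizer of $G_k-s_k$. So the
density is at most $\E\|G\|$, and refining the set of times gives
\eqref{eq:anti}.

Second, a small independent perturbation raises the maximum only by about its
own standard deviation. \emph{For continuous $b$, $0<\delta\le\Lambda^{-1/2}$
and $0\le d\le\delta$,}
\begin{equation}
\E\exp\frac{\max(b+G+dG')-\max(b+G)}{\delta}\le C .
\label{eq:pert}
\end{equation}
To see this, note that $Y=G+dG'$ and $H=(G'-dG)/(1+d^2)$ are independent, and
that $G'=dY/(1+d^2)+H$. Let $t_*$ be the first maximizer of $b+Y$. The
numerator in \eqref{eq:pert} is at most
\[
dG'(t_*)\le\delta^2\|Y\|/\sqrt{1+d^2}+dH(t_*).
\]
Given $Y$, the variable $H(t_*)$ is centered Gaussian with variance at most
$1$, while $Y/\sqrt{1+d^2}$ has the law of $G$. The expectation is thus at
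most $e^{1/2}\E e^{\delta\|G\|}$, and \eqref{eq:sup} applies.

Third, two neurons somewhat further apart have almost uncorrelated outputs.
Let $\theta_0$ be a median of $\max G$, and let $F(U)=\pm1$ be the output at
this threshold. By \eqref{eq:anti}, $\max G$ has no atoms, so $\E F(G)=0$.
Put $G_q=qG+\sqrt{1-q^2}\,G'$. \emph{For large $K$,}
\begin{equation}
|\E F(G)F(G_q)|\le\Lambda^{-21}\qquad\text{whenever }|q|\le1-L^{-2}.
\label{eq:decor}
\end{equation}
Here we use two results from \cite{llr}. By Theorem 8.2.7 there, the
expansion of $c$ at $0$ and the decay $c(t)\ln t\to0$ imply that
$\sqrt{2\ln K}\,(\max G-\sqrt{2\ln K})$ converges in law. Hence
$\theta_0^2=2\Lambda+O(1)$. Theorem 4.2.1, the normal comparison lemma,
concerns two Gaussian vectors with standard coordinates whose correlation
matrices differ only in entries of modulus at most $\rho<1$. Their
probabilities of having all coordinates at most $\theta_0$ differ by at most
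$(1-\rho^2)^{-1/2}e^{-\theta_0^2/(1+\rho)}$ times the sum of the absolute
differences of the entries.

To prove \eqref{eq:decor}, restrict time to a grid of mesh
$\eta=\Lambda^{-44}$. This changes $F(G)$ only if
$|\max G-\theta_0|\le\sqrt\eta$ or $\|\dot G\|>1/\sqrt\eta$, which has
probability at most $C\sqrt{\eta\Lambda}$ by \eqref{eq:sup} and
\eqref{eq:anti}. On the grid, compare $(G,G_q)$ with $(G,G')$, taking
$\rho=1-L^{-2}$. The differences of the entries sum to at most $CK\eta^{-2}$,
since $c$ decays exponentially, and $2/(1+\rho)\ge1+1/(2L^2)$. Therefore
\[
|\E F(G)F(G_q)|\le C\sqrt{\eta\Lambda}+C\eta^{-2}L\,e^{-\Lambda/(2L^2)}.
\]
The choice of $L$ gives $e^{-\Lambda/(2L^2)}\le\Lambda^{-128}$, and
\eqref{eq:decor} follows.

We now prove the upper bound \eqref{eq:upper}. Fix $K$ and $\alpha\ge2$, put
$\delta=\alpha^{-2}\Lambda^{-1/2}$, and let $N$ be large. By \eqref{eq:ui} we
may assume that $\|X_i^\mu\|\le N$ for every afferent $i$ and pattern $\mu$.
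It is then enough to consider $|\omega|_\infty=1$ and $|\theta|\le2N^2$.

The Gaussian limit requires that no weight dominate, so we set the largest
weights aside. Call a nonzero vector $v$ flat if
$|v|_\infty\le N^{-1/4}|v|$. Delete the entries of $\omega$ in decreasing
order of modulus, at least one of them, and stop when the remainder is flat
or $m=\lceil N^{2/3}\rceil$ entries are gone. Let $S$ be the set of deleted
indices. Each deletion from a vector that is not flat multiplies its squared
norm by at most $1-N^{-1/2}$. The final remainder is therefore either flat or
of norm below $N^{-4}$.

For each $S$ with $|S|\le m$, partition $\mathbb R^N$ into cubes of side
$\delta/(2\sqrt N)$, and select from each cube one flat unit vector $v$
vanishing on $S$, if there is one. Such cubes lie in the ball of radius $2$,
so by comparison of volumes at most $(C/\delta)^N$ vectors are selected.
Given $S$ and $v$, let $\mathcal Z$ be the orthogonal projection onto
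$v^\perp$ of the cube
$\{z:|z|_\infty\le\delta/\sqrt N,\ z=0\text{ on }S\}$. This polytope has at
most $2^N$ vertices. Its points vanish on $S$ and satisfy $|z|\le\delta$ and
$|z|_\infty\le2N^{-1/4}$. Any unit vector $\tilde v$ that vanishes on $S$ and
shares a cube with $v$ can be written as $q(v+z)$, where
$q=\tilde v\cdot v\ge1/2$ and $z\in\mathcal Z$ is the projection of
$(\tilde v-v)/q$.

Apply this to the direction of the remainder if it is flat, and otherwise
treat the remainder as an error. After rounding, every $\omega$ satisfies
\begin{equation}
|\omega-a-\sigma(v+z)|_\infty\le2N^{-4}\qquad\text{for some }z\in\mathcal Z .
\label{eq:cover}
\end{equation}
Here $a$ is supported on $S$, $|a|_\infty=1$, $0<\sigma\le N$, and both
$\sigma$ and the entries of $a$ are multiples of $N^{-4}$. Round $\theta$ in
the same way, and call $(S,a,\sigma,\theta,v)$ a cell. There are at most
$e^{o(N)}(C/\delta)^N$ cells. For a given cell and pattern put
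\[
\Phi(z)=\max(U_a+\sigma U_{v+z})-\theta .
\]
The rounding errors alter the maximal potential, measured from threshold, by
less than $1/N$. So if a solution exists, then for some cell
\begin{equation}
\text{there is }z\in\mathcal Z\text{ with }y^\mu\Phi^\mu(z)\ge-1/N
\text{ for all }\mu .
\label{eq:event}
\end{equation}

We estimate the probability of \eqref{eq:event} for one cell. As $\Phi$ is
convex, $\Phi(0)-\Phi(z)\le\Phi(-z)-\Phi(0)$, and so
\[
|\Phi(z)-\Phi(0)|\le\sigma\delta D(z),\qquad
D(z)=\frac{\max\{\Phi(z),\Phi(-z)\}-\Phi(0)}{\sigma\delta}.
\]
The function $D$ is nonnegative and convex. For fixed $\kappa>0$ and large
$N$ we have, uniformly over cells and $z\in\mathcal Z$,
\begin{equation}
\E e^{D(z)}\le C_0,\qquad
\Pr\big(|\Phi(0)|\le\sigma\kappa\big)\le C\kappa\sqrt\Lambda,\qquad
\Pr\big(|\Phi(0)|\le2/N\big)=o(1),
\label{eq:three}
\end{equation}
where $C_0$ depends only on $\tau_m/\tau_s$. For the first two bounds,
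condition on $b=(U_a-\theta)/\sigma$, which is independent of $(U_v,U_z)$.
Along any sequence of choices of $v,z,b$, pass to a subsequence with
$|z|\to d$, and realize \eqref{eq:clt} as almost sure convergence. The map
$U\mapsto\max(b+U)$ is $1$-Lipschitz whatever $b$ is, and \eqref{eq:ui}
supplies uniform integrability. The bounds thus follow from \eqref{eq:pert}
and \eqref{eq:anti}.

For the third bound, take an afferent with $|a_i|=1$, and let $s'<s$ be its
last two spikes before time $-1$. Given all spikes other than $s$, the time
$s$ is uniform on $(s',-1)$. The kernel peaks before time $1$, so $\Phi(0)$
is monotone in $s$, with slope of modulus at least
$\sqrt K\min_{[1,K-s']}|\dot u|>0$. The conditional probability is therefore
at most $\psi(s')/N$ for a finite function $\psi$. Neither $\psi$ nor the law
of $s'$ depends on $N$ or on the cell, and bounded convergence completes the
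proof of \eqref{eq:three}.

Put $A=\ln(4C_0)$. The convex function $\sum_\mu D^\mu$ attains its maximum
over $\mathcal Z$ at a vertex. By Markov's inequality, this maximum exceeds
$AP$ with probability at most $2^NC_0^Pe^{-AP}\le2^{-P}$. If it does not,
then for each $z$ at most $N$ patterns have $D^\mu(z)>A\alpha$. In that case
\eqref{eq:event} forces
\[
y^\mu\Phi^\mu(0)\ge-A\alpha\delta\sigma-1/N
\]
for at least $P-N$ patterns. These events are independent. Since the label is
a fair coin, \eqref{eq:three} with $\kappa=2A\alpha\delta$ shows that each
has probability at most $\frac12(1+C/\alpha)$. Hence \eqref{eq:event} has
probability at most
\[
2^{-P}+\binom PN\Big(\frac{1+C/\alpha}2\Big)^{P-N}\le(C\alpha)^N2^{-P}.
\]
The sum over cells is at most
$e^{o(N)}\big(C\alpha^3\sqrt\Lambda\,2^{-\alpha}\big)^N$, which proves
\eqref{eq:upper}.

We turn to the lower bound \eqref{eq:lower}. Fix a large $K$. By giving
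weight zero to fewer than $L$ afferents we may assume that $L$ divides $N$
and that $P\le N(\log_2L-3)$; in particular $P\le N\ln\Lambda$. Let
$\mathcal A$ consist of $L$ equally spaced numbers with mean $0$ and mean
square $1$. Their spacing is $\sqrt{12/(L^2-1)}>3/L$. Let $\Omega$ be the set
of $\omega\in\mathcal A^N$ that use each value $N/L$ times, so that
$|\Omega|\ge L^N/(N+1)^L$. We look for a solution of the form
$(\omega/\sqrt N,\theta_0)$ with $\omega\in\Omega$.

Pool the spikes of a pattern. Their times $s_1>s_2>\cdots$ form a Poisson
process of rate $N/K$. The afferents $i_1,i_2,\dots$ that emit them are
independent, uniform, and independent of the times. The potential is
\begin{equation}
U_{\omega/\sqrt N}(t)=\sqrt{K/N}\,\sum_k\xi_k\,u(t-s_k),\qquad
\xi_k=\omega_{i_k}.
\label{eq:pool}
\end{equation}
By Bernstein's inequality for sums of exponential variables,
\begin{equation}
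\big|(N/K)(K-s_k)-k\big|\le N^{-1/4}(N+k)\qquad\text{for all }k,
\label{eq:regular}
\end{equation}
except with probability $\sum_k2e^{-(N+k)/(C\sqrt N)}=o(1/N)$. From now on we
condition on the labels and the pooled times of all patterns, and assume
\eqref{eq:regular} for each of them. All estimates below are uniform in these
data.

The output on a given pattern is now a function $f(\xi)=\pm1$ of independent
uniform letters $\xi_k\in\mathcal A$, and it is the same function for every
$\omega\in\Omega$. For two weight vectors the pairs $(\xi_k,\xi_k')$ are
independent, with law and overlap
\[
\pi(x,x')=\frac1N\#\{i:\omega_i=x,\ \omega_i'=x'\},\qquad
q=\E\xi_k\xi_k'=\frac{\omega\cdot\omega'}N .
\]
By \eqref{eq:regular} and dominated convergence,
$(K/N)\sum_ku(t-s_k)u(t'-s_k)\to c(t-t')$, and the corresponding sums of
$u^2$ and $\dot u^2$ are bounded uniformly in $t$. So, exactly as in
\eqref{eq:clt}, the two potentials \eqref{eq:pool} converge in law to
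$(G,G_q)$ along any sequence on which the overlap tends to $q$. This holds
for arbitrary laws $\pi$ with uniform marginals. As $\max G$ has no atoms,
\eqref{eq:decor} gives, for large $N$ and all such $\pi$,
\begin{equation}
|\E f(\xi)f(\xi')|\le\Lambda^{-20}\qquad\text{if }|q|\le1-L^{-2}.
\label{eq:decorN}
\end{equation}

Even so small a correlation could ruin a plain count of solutions, because it
is compounded over $P$ patterns. We remove its leading part by solving one
linear equation. Choose an orthonormal basis of functions of one letter that
contains the constant $1$. Finite products of basis functions of distinct
letters form an orthonormal basis of $L^2(\mathcal A^{\mathbb N})$. The
degree of a product is its number of nonconstant factors, and subscripts will
denote projections by degree. Apply \eqref{eq:decorN} to the law that keeps a
letter with probability $1/2$ and otherwise redraws it. This gives
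$\sum_j2^{-j}\|f_j\|_2^2\le\Lambda^{-20}$, whence
$\|f_{\le4}\|_2\le4\Lambda^{-10}$. This is the usual spectral expression of
noise sensitivity \cite{bks}.

The hypercontractive inequality \cite[Theorem 10.21]{od} states that
$\|p\|_4\le3\sqrt L\,\|p\|_2$ for every $p$ of degree at most $2$ in
independent uniform letters from an alphabet of size $L$. It extends to
infinitely many letters by approximation. Since $p^2$ has degree at most $4$,
\[
|\E fp^2|\le\|f_{\le4}\|_2\,\|p\|_4^2\le36L\Lambda^{-10}\|p\|_2^2
\le\epsilon\|p\|_2^2,\qquad\epsilon=\Lambda^{-9}.
\]
Thus the self-adjoint operator $Bp=(fp)_{\le2}$, on functions of degree at
most $2$, has norm at most $\epsilon$. With $y$ the label of the pattern, let
$p$ solve $p+yBp=1$, so that $\|p-1\|_2\le2\epsilon$, and define
\begin{equation}
g=(1+yf)\,p=1+h .
\label{eq:g}
\end{equation}
The function $g$ vanishes whenever the pattern is misclassified. Moreover
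$g_{\le2}=1$, so $h$ contains only degrees $3$ and higher, and
$\|h-yf\|_2\le4\epsilon$.

Our signed count of solutions is
\[
Z=\frac1{|\Omega|}\sum_{\omega\in\Omega}\ \prod_{\mu=1}^P
g^\mu\big(\xi^\mu(\omega)\big).
\]
If $Z\neq0$, a solution exists. Independence of the patterns gives
\begin{equation}
\E Z=1,\qquad \E Z^2=\E_{\omega,\omega'}\prod_\mu(1+R^\mu),\qquad
R=\E\,h(\xi)h(\xi'),
\label{eq:moments}
\end{equation}
where $\omega,\omega'$ are independent and uniform in $\Omega$. By
Chebyshev's inequality it suffices to show that $\E Z^2\le1+o(1)$.

Let $r\le1$ be the norm of the doubly stochastic matrix $L\pi$ on functions
of mean zero. Conditional expectation from $\xi'$ to $\xi$ applies this
matrix to each letter separately. It therefore preserves degrees and has norm
at most $r^j$ in degree $j$. Also, $R$ differs from $\E f(\xi)f(\xi')$ by at
most $9\epsilon$. Consequently
\begin{equation}
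|R|\le2r^3,\qquad |R|\le1+9\epsilon,\qquad\text{and}\qquad
|R|\le10\epsilon\ \text{ if }|q|\le1-L^{-2}.
\label{eq:R}
\end{equation}
Each $N\pi(x,x')$ is hypergeometric, with $N/L$ draws and mean $N/L^2$, and
$r\le L^2\max_{x,x'}|\pi(x,x')-L^{-2}|$. Hoeffding's inequality
\cite{hoeffding} gives
\begin{equation}
\Pr(r>s)\le2L^2e^{-2Ns^2/L^3}\le2L^2e^{-Ns^2/\Lambda^2}.
\label{eq:tail}
\end{equation}
We split the average in \eqref{eq:moments} into three parts.

(i) If $r\le\Lambda^{-3}$, the product is at most
$e^{2Pr^3}\le e^{Nr^2/(4\Lambda^2)}$. By \eqref{eq:tail}, the right side is
bounded in mean square as $N\to\infty$, and $Pr^3\to0$ in probability. These
pairs contribute at most $1+o(1)$.

(ii) Pairs with $r>\Lambda^{-3}$ and $|q|\le1-L^{-2}$ contribute at most
\[
2L^2\exp\big(-N\Lambda^{-8}+10N\Lambda^{-9}\ln\Lambda\big)=o(1).
\]

(iii) If $|q|>1-L^{-2}$, then $|\omega'\pm\omega|^2<2N/L^2$ for one of the
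signs. Dividing by the spacing of $\mathcal A$ turns $\omega'\pm\omega$ into
an integer vector of squared length at most $N$. There are at most
$\big(e\sum_{n\in\mathbb Z}e^{-n^2}\big)^N\le5^N$ such vectors. Since
$2^P\le(L/8)^N$, these pairs contribute at most
\[
2(N+1)^L(5/L)^N(2+9\epsilon)^P\le2(N+1)^L(5/8)^Ne^{5\epsilon P}=o(1).
\]
This proves \eqref{eq:lower}, and completes the proof of \eqref{eq:main}.

The same argument applies when the spike trains start at time $0$, with the
neuron at rest. In that case \emph{eq.~\eqref{eq:main} holds for centered
weights of which none dominates}, the kind considered in the Gaussian theory
of \cite{rms}. Precisely, we require $\sum_i\omega_i=0$ and
$|\omega|_\infty\le\gamma_N|\omega|$, for any given sequence $\gamma_N\to0$
with $\gamma_N\ge2/\sqrt N$. For such weights the time-dependent means
subtracted in the $X_i$ cancel. Write $G(t)=\int_{-\infty}^tu(t-s)\,dW(s)$,
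with $W$ a Brownian motion. The limiting potential $G^0$ is the same integral
taken from $0$.

The difference $G-G^0$ is a combination of $e^{-t/\tau_m}$ and
$e^{-t/\tau_s}$ with Gaussian coefficients whose law does not depend on $K$.
So $\|G^0\|$ obeys the same bounds as $\|G\|$, and the proof of
\eqref{eq:pert} is unchanged. For large $K$, outside an event of probability
$K^{-1/C}$, both processes are below $\sqrt\Lambda$ on $[0,\Lambda^2]$, they
differ by at most $1/K$ afterwards, and $\max G>\sqrt\Lambda+1$. The last
assertion is Gaussian concentration about the median $\theta_0$. The two
maxima then differ by at most $1/K$. Hence \eqref{eq:decor}, and
\eqref{eq:anti} for constant $b$, hold for $G^0$ up to an additive error
$K^{-1/C}$, which also bounds any atom of $\max G^0$. This error is absorbed
in \eqref{eq:decorN}, and the lower bound follows as before. For the upper
bound, normalize $|\omega|=1$, take $S=\emptyset$ and $a=0$, and use
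$\gamma_N$ in the definition of flatness. Then $b$ is constant and
$\sigma\ge1/2$, so the third bound in \eqref{eq:three} is not needed. The
additive error is below $1/\alpha$ in the relevant range
$\alpha=O(\ln\Lambda)$.

Some condition on the ratio $\tau_m/\tau_s$ is necessary in \eqref{eq:main}.
The proof of \eqref{eq:upper} works for any $\Lambda\ge1$ with
$\E e^{\|G\|/\sqrt\Lambda}\le C$, and the constant in \eqref{eq:upper}
depends on the kernel only through this $C$. If $\tau_s\to0$ at fixed
$T/\tau_m$, then $1-c(t)\le|t|/\tau_m$, so Dudley's entropy bound and
Gaussian concentration allow $\Lambda$ to remain bounded. The capacity then
stays bounded although $K$ diverges.

To summarize, the Tempotron stores $\frac12\log_2\ln K$ patterns per synapse,
to leading order, because it distinguishes about $\sqrt{\ln K}$ values of
each weight. Convexity shows that finer tuning gains little, and a signed
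second moment shows that all but a bounded number of the $\log_2L$ bits of an
$L$-level synapse can be used. Our bounds are independent of $N$, but we have
not shown that $\alpha_c^-=\alpha_c^+$ at fixed $K$, nor bounded the capacity
for unrestricted weights when the neuron starts from rest. The clustering of
solutions predicted in \cite{rms} is neither used nor proved here.

\end{document}
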